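# Clustering Noisy Mixtures with a Single Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Brubaker's theorem that well-separated mixtures of logconcave distributions in $\mathbb{R}^n$ can be learned in polynomial time despite malicious noise. The algorithm chooses a quadratic form of trace one so as to increase the *product* of the distances between sample points. The trace condition makes every component narrow in the resulting metric. The stopping condition keeps all pairs of means apart at once, wherever the noise lies. The components are then identified by counting points in balls. There is no outlier removal, dimension reduction, or recursion. The proof also improves the theorem's noise tolerance, separation, and sample size.

## 1 Introduction

Data gathered for clustering usually contains some points that belong to no cluster. A standard model for such data is a mixture of $k$ logconcave densities $f_1,\dots,f_k$ on $\mathbb{R}^n$, observed through a source with malicious errors [3, 11]. On each call, independently of the past, the source draws a point from $f_i$ with probability $w_i$. With the remaining probability $1-\sum_i w_i$, it returns a point chosen by an adversary who knows the mixture, the algorithm, and all earlier samples. The source is *$\epsilon$-noisy* if this remaining probability is at most $\epsilon$. The task is to partition $\mathbb{R}^n$ into $k$ sets, each holding nearly all the mass of its own component.

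Without noise, one projects to the top principal components and clusters by distance. Principal components maximize the *sum* of the squared distances between projected points, and a few distant points can dominate a sum. Brubaker [3] overcame this by alternating outlier removal with projections that halve the dimension. The final subspace is only guaranteed to keep the farthest means apart. His algorithm therefore searches it for a valley in the density, cuts there with a hyperplane, and recurses.

We replace the sum by a product. Rescaling a factor does not change the maximizer of a product, so a pair of distant points has no more influence than a pair of nearby ones. This one change deals both with the noise and with components of very different widths.

### 1.1 Results

Let $\mu_i$ be the mean of component $i$, and let $\sigma_i^2$ be its largest variance in any direction. The algorithm is given $k\ge 2$, a failure probability $\delta$, and a lower bound $w$ on the mixing weights, called $w_{\min}$ in [3].

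**Theorem 1.** *Let $\delta,\eta\in(0,1)$ and $\epsilon=w/16$. There is*
$$\alpha=O\!\left(\frac1w\Big(k\log\frac{nk}{w\delta}+\log\frac1\eta\Big)\right)$$
*with the following property. Suppose that a mixture of $k$ logconcave densities satisfies*
$$\|\mu_i-\mu_j\|\ge\alpha(\sigma_i+\sigma_j)\qquad\text{for all }i\ne j.\tag{1}$$
*Then Algorithm 2 takes $O(w^{-1}(n+k\log(k/\delta)))$ samples from any $\epsilon$-noisy source for the mixture and runs in polynomial time. With probability at least $1-\delta$, it returns a partition of $\mathbb{R}^n$ into polyhedra $P_1,\dots,P_k$ such that, after relabeling, a point from component $i$ lies in $P_i$ with probability at least $1-\eta$, for every $i$.*

This implies Theorem 1 of [3], since each parameter is at least as good.

| | Theorem 1 of [3] | Theorem 1 above |
|---|---|---|
| Noise $\epsilon$ | $\Omega(w\log^{-2}\frac{nk}{w\delta\eta})$ | $w/16$ |
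| Separation $\alpha$ | $O(k^{3/2}w^{-1}\log\frac{nk}{w\delta\eta})$ | $O(kw^{-1}\log\frac{nk}{w\delta\eta})$ |
| Samples | $O(nkw^{-1}\log^6\frac{nk}{\delta})$ | $O(w^{-1}(n+k\log\frac k\delta))$ |

As in [3], the algorithm uses real arithmetic and eigenvector computations. Apart from textbook facts such as the Chernoff bound, the proof cites one result, a dilation inequality of Lovász and Simonovits (Theorem 2).

### 1.2 Previous Work

Provable clustering of separated mixtures goes back to Dasgupta [5]. Vempala and Wang [17] introduced spectral projection for spherical Gaussians. Kannan, Salmasian, and Vempala [10] and Achlioptas and McSherry [1] carried it over to logconcave components. Brubaker [3] added malicious noise. We keep his model and his device of collecting the probabilistic facts in the definition of a good sample set.

Later robust algorithms use list-decodable mean estimation [4, 6] and measure separation against a common bound on the variances. The closest later result is that of Diakonikolas, Kane, Lee, and Pittas [7]. They tolerate $\Omega(w)$ noise and need only bounded covariances and separation $O(w^{-1/2})(\sigma_i+\sigma_j)$, which is less than ours. Their algorithm runs a list-decoding routine at many scales and prunes the candidates with a convex program. It uses $\tilde O(n/w^2)$ samples. For general weights it may split a component unless a further condition holds, which they verify for well-conditioned logconcave distributions in high dimension. Their result and Theorem 1 are thus incomparable.

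Both of our steps borrow ideas. Tantipongpipat et al. [15] proposed maximizing a product of variances, the Nash social welfare, for fair dimension reduction. Our objective is a semidefinite version of theirs, with one group for each pair of points. Our stopping rule is an approximate form of Kelly's proportional fairness condition [12], and our iteration is the Frank–Wolfe method, analyzed for such objectives in [14, 18]. The matrix $M(A)$ below also occurs in Tyler's scatter estimator [16], which Dümbgen [8] applied to pairwise differences. I have not seen this objective used to separate the means of a noisy mixture (Lemma 6).

Bhattacharyya, Kannan, and Kumar [2] recognize a single cluster by the absence of tight subclusters, an idea also used in [7]. Their test is spectral. Our second step is a version of this idea that only counts points.

## 2 Algorithm

Let $\mathcal A$ be the set of symmetric positive semidefinite $n\times n$ matrices of trace one. For $A\in\mathcal A$, write $\|x\|_A=(x^TAx)^{1/2}$. A norm without a subscript is Euclidean, but balls are always measured with $A$:
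$$B(z,r)=\{x:\|x-z\|_A\le r\}.$$
If component $i$ has covariance $\Sigma_i$, its radius $\rho_i$ in this metric satisfies
$$\rho_i^2:=E_{x\sim f_i}\|x-\mu_i\|_A^2=\operatorname{tr}(A\Sigma_i)\le\sigma_i^2.\tag{2}$$
So every $A\in\mathcal A$ makes every component narrow, with no dependence on $n$. We need only choose $A$ to keep the means apart.

### 2.1 Choosing the Metric

Given $m$ points, let $D$ list their nonzero differences $x-y$, one for each unordered pair. Define
$$M(A)=\sum_{d\in D}\frac{dd^T}{\|d\|_A^2}.$$
This is the gradient of $\ln\prod_{d\in D}\|d\|_A^2$. While it has a large eigenvalue, we shift weight to the corresponding direction.

> **Algorithm 1: Stretch**
>
> Input: A set $X$ of $m$ points in $\mathbb{R}^n$.
> Output: A positive definite matrix $A\in\mathcal A$.
>
> 1. Let $A=I/n$.
> 2. While $M(A)$ has a unit eigenvector $v$ with eigenvalue greater than $m^2$, replace $A$ by $(m^2A+vv^T)/(m^2+1)$.
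> 3. Return $A$.

### 2.2 Finding the Components

Let $C$ be a sufficiently large absolute constant, and set
$$m=\left\lceil \frac Cw\Big(n+k\ln\frac{2k}\delta\Big)\right\rceil,\qquad s=\frac{wm}8,\qquad \beta=2\log_2\frac{8m}\delta,\qquad L=240k\beta .$$
A second sample $Y$ of size $m$ will contain at most $s$ noise points. We discount them by defining the *mass* of a ball $B$ as
$$h(B)=\max\{0,\ |B\cap Y|-s\}.$$

**Definition 1.** Let $y\in Y$, and let $R=\|y-y'\|_A$ for some $y'\in Y$. The ball $B(y,R)$ is *diffuse* if
$$h\big(B(z,R/L)\big)<\frac{h\big(B(y,R)\big)}{4k}\qquad\text{for every }z\in Y\cap B(y,2R).$$

A ball fitted to one component is diffuse, because a logconcave density has no tight clumps. A ball that spans several components is not, because at that scale the components themselves are tight clumps.

> **Algorithm 2: Cluster**
>
> Input: A sample source, and $k,w,\delta$.
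> Output: A partition of $\mathbb{R}^n$ into polyhedra.
>
> 1. Draw a set $X$ of $m$ points, and let $A=\mathrm{Stretch}(X)$.
> 2. Draw a set $Y$ of $m$ new points. Form the graph whose vertices are the diffuse balls, two being adjacent if they share a point of $Y$.
> 3. From each connected piece of the graph, select the center of one ball.
> 4. Return the Voronoi partition of the selected centers in the norm $\|\cdot\|_A$.

## 3 Preliminaries

Sample points are counted with multiplicity. We write a sample as $S_1\cup\dots\cup S_k\cup N$, where $S_i$ comes from component $i$ and $N$ is the noise.

### 3.1 Logconcave Distributions

The following inequality is due to Lovász and Simonovits [13]. See also inequality (2) and Corollary 4 in the arXiv version of [9].

**Theorem 2.** *Let $x$ have a logconcave density on $\mathbb{R}^n$, and let $|\cdot|$ be a seminorm. For all $r>0$ and $u\ge1$,*
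$$\Pr[\,|x|>ur\,]\le\Pr[\,|x|>r\,]^{(u+1)/2}.$$

It shows that a component is neither much wider nor much narrower than its radius.

**Corollary 3.** *Let $A\in\mathcal A$, and let $x$ be drawn from component $i$. For all $t>0$ and $z\in\mathbb{R}^n$,*

*(a) $\Pr[\|x-\mu_i\|_A>t\rho_i]\le2^{1-t/2}$;*

*(b) $\Pr[\|x-z\|_A\le t\rho_i]\le3t$.*

*Proof.* Part (a) is trivial for $t<2$. Otherwise, Markov's inequality gives $\Pr[\|x-\mu_i\|_A>2\rho_i]\le1/4$, and we apply Theorem 2 to $x-\mu_i$ with $r=2\rho_i$ and $u=t/2$.

For (b), call the probability $p$ and assume $p>0$. Theorem 2, applied to $x-z$, gives $\Pr[\|x-z\|_A>ut\rho_i]\le e^{-pu/2}$ for $u\ge1$. Since the mean minimizes the expected squared distance,
$$\frac1{t^2}\le\frac{E\|x-z\|_A^2}{t^2\rho_i^2}\le1+\int_1^\infty2u\,e^{-pu/2}\,du\le1+\frac8{p^2}\le\frac9{p^2}.\qquad\square$$

### 3.2 Properties of Sample Sets

**Definition 2.** A sample of $m$ points is *good* for $A\in\mathcal A$ if the following hold for every $i$.

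1. $|S_i|\ge4s$ and $|N|\le s$.
2. For every $Q\in\mathcal A$, at least half of the points $x\in S_i$ satisfy $\|x-\mu_i\|_Q\le100\sigma_i$.
3. $S_i\subseteq B(\mu_i,\beta\rho_i)$.
4. Every ball of radius $\rho_i/(120k)$ contains at most $|S_i|/(8k)$ points of $S_i$.

Item 2 holds for all $Q$ at once, so it may be applied to a matrix computed from the sample. No item restricts the positions of the noise points.

**Lemma 4.** *For any fixed $A\in\mathcal A$, a sample of $m$ points from a $(w/16)$-noisy source is good for $A$ with probability at least $1-\delta/2$.*

*Proof.* We have $E|S_i|\ge8s$ and $E|N|\le s/2$. By the Chernoff bound, item 1 fails with probability at most $(k+1)e^{-s/6}$. Now condition on which draws belong to which of $S_1,\dots,S_k,N$, and assume item 1. Fix $i$. The set $S_i$ consists of $\ell\ge wm/2$ independent points from $f_i$, and $\ell\ge\max\{n,40k\}$ for large $C$.

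*Item 2.* For a unit vector $v$, let $Z=|v\cdot(x-\mu_i)|/\sigma_i$. Corollary 3(a) and (2), applied to the matrix $vv^T$, give $\Pr[2^{Z/4}>u]\le2/u^2$ for $u>1$. Hence $E\,2^{Z/4}\le3$. Consider the seminorm
$$\phi(v)=\frac1\ell\sum_{x\in S_i}|v\cdot(x-\mu_i)|.$$
Markov's inequality for the product of the $\ell$ copies of $2^{Z/4}$ gives $\Pr[\phi(v)>16\sigma_i]\le(3/16)^\ell$.

The unit sphere has a $\frac12$-net of at most $5^n\le5^\ell$ points. So, except with probability $(15/16)^\ell$, we have $\phi\le16\sigma_i$ on the net. The maximum $\phi^*$ over the sphere then satisfies $\phi^*\le16\sigma_i+\phi^*/2$, that is, $\phi^*\le32\sigma_i$.

Given any $Q\in\mathcal A$, let $g$ be a centered Gaussian vector with covariance $Q$. Then $E|g\cdot z|=\sqrt{2/\pi}\,\|z\|_Q$ and $E\|g\|\le1$, so
$$\frac1\ell\sum_{x\in S_i}\|x-\mu_i\|_Q=\sqrt{\pi/2}\;E\,\phi(g)\le50\sigma_i .$$
At most half of the terms can exceed $100\sigma_i$.

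*Item 3.* By Corollary 3(a), the failure probability over all components together is at most $m2^{1-\beta/2}=\delta/4$.

*Item 4.* If this fails, some $z\in S_i$ has more than $\ell/(8k)-1\ge\ell/(10k)$ other points of $S_i$ in $B(z,\rho_i/(60k))$. Given $z$, each other point lands there independently with probability at most $1/(20k)$, by Corollary 3(b). The Chernoff bound and a union bound over $z$ give failure probability at most
$$\ell e^{-\ell/(60k)}\le120k\,e^{-\ell/(120k)}.$$

Since $\ell\ge4s\ge\frac C2k\ln(2k/\delta)$, the failure probabilities of items 1, 2, and 4, summed over the components, total at most $\delta/4$ for large $C$. $\square$

## 4 Analysis

Set
$$\tau=401L+2\log_2\frac2\eta,\qquad\alpha=\frac{16\tau}w,\qquad K_i=B(\mu_i,\tau\sigma_i),$$
where balls use the matrix $A$ returned by Stretch. This $\alpha$ has the order stated in Theorem 1. Section 4.1 shows that the balls $K_i$ are far apart, and Section 4.2 shows that the algorithm selects one center in each. Both arguments are deterministic.

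### 4.1 The Metric

**Lemma 5.** *On any input, Stretch makes at most $3m^2\ln n$ updates. Its output is a positive definite $A\in\mathcal A$ such that, for every unit vector $v$,*
$$\sum_{d\in D}\frac{(v\cdot d)^2}{\|d\|_A^2}\le m^2.\tag{3}$$

*Proof.* Updates preserve the trace and positive definiteness, and (3) is the stopping condition. To count the updates, let
$$\Phi(A)=\prod_{d\in D}\frac{\|d\|_A^2}{\|d\|^2}.$$
We have $\Phi\le1$ on $\mathcal A$. Since $|D|\le m^2/2$, initially $\Phi\ge n^{-m^2/2}$. An update multiplies $\Phi$ by
$$\Big(1+\frac1{m^2}\Big)^{-|D|}\prod_{d\in D}\Big(1+\frac{(v\cdot d)^2}{m^2\|d\|_A^2}\Big)\ \ge\ e^{-1/2}\Big(1+\frac{v^TM(A)v}{m^2}\Big)\ >\ 2e^{-1/2}\ >\ e^{1/6}.$$
The bound follows. $\square$

Every term of (3) is nonnegative. We may therefore discard all pairs except those joining two chosen components. In particular, we may discard every pair that involves noise.

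**Lemma 6.** *Suppose that (1) holds and that $X$ satisfies items 1 and 2 of Definition 2. Then*
$$\|\mu_i-\mu_j\|_A>3\tau(\sigma_i+\sigma_j)\qquad\text{for all }i\ne j.\tag{4}$$

*Proof.* Let $v$ be the unit vector along $\mu_i-\mu_j$, and let $\sigma=\sigma_i+\sigma_j$. Apply item 2 with $Q=(A+vv^T)/2$. Since $100\sqrt2<150$, at least $2s=wm/4$ points $x\in S_i$ satisfy
$$\|x-\mu_i\|_A\le150\sigma_i\quad\text{and}\quad|v\cdot(x-\mu_i)|\le150\sigma_i .$$
The analogous bounds hold for at least $wm/4$ points $y\in S_j$. This gives at least $w^2m^2/16$ pairs $(x,y)$. By (3), one of them satisfies $\|x-y\|_A\ge\frac w4|v\cdot(x-y)|$. (A pair with $x=y$ does so trivially.) For this pair,
$$\|\mu_i-\mu_j\|_A+150\sigma\ \ge\ \|x-y\|_A\ \ge\ \frac w4\,|v\cdot(x-y)|\ \ge\ \frac w4(\alpha-150)\sigma .$$
Since $w\alpha/4=4\tau$ and $w\le1$, we get $\|\mu_i-\mu_j\|_A\ge(4\tau-200)\sigma>3\tau\sigma$. $\square$

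### 4.2 The Diffuse Balls

In this section $S_1,\dots,S_k,N$ refer to the second sample $Y$.

**Lemma 7.** *Suppose that (4) holds and that $Y$ is good for $A$. Then*

*(a) every $S_i$ is contained in a diffuse ball;*

*(b) for every diffuse ball $B$, there is an $i$ such that $B$ meets $S_i$ and $B\subseteq K_i$.*

*Proof.* The balls $K_i$ are disjoint by (4). By item 3 and (2), $S_i\subseteq B(\mu_i,\beta\sigma_i)\subseteq K_i$. By item 1, every ball $B$ contains at least $h(B)$ non-noise points.

(a) Take $y\in S_i$, and let $R\le2\beta\rho_i$ be its distance to the farthest point of $S_i$. Then $B(y,R)$ contains $S_i$, so
$$h(B(y,R))\ge|S_i|-s>|S_i|/2 .$$
Let $z\in B(y,2R)$. The ball $B(z,R/L)$ lies in $B(\mu_i,7\beta\sigma_i)\subseteq K_i$, so its non-noise points all belong to $S_i$. Its radius is at most $2\beta\rho_i/L=\rho_i/(120k)$. By item 4,
$$h(B(z,R/L))\le\frac{|S_i|}{8k}<\frac{h(B(y,R))}{4k}.$$
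Thus $B(y,R)$ is diffuse.

(b) Let $B=B(y,R)$ be diffuse. Taking $z=y$ in Definition 1 shows that $h(B)>0$. Hence some $i$ has $|S_i\cap B|\ge h(B)/k>0$. Fix $p\in S_i\cap B$.

We claim that $R<200L\sigma_i$. Suppose not. By item 2, the set $T=S_i\cap B(\mu_i,100\sigma_i)$ contains at least half of $S_i$. Take any $z\in T$. Then
$$\|z-y\|_A\le\|z-p\|_A+R\le2\beta\sigma_i+R\le2R .$$
Also $T\subseteq B(z,200\sigma_i)\subseteq B(z,R/L)$, so
$$h(B(z,R/L))\ge\frac{|S_i|}2-s\ge\frac{|S_i|}4\ge\frac{h(B)}{4k}.$$
This contradicts Definition 1 and proves the claim.

Every point of $B$ is within $2R$ of $p$. It is therefore within $(400L+\beta)\sigma_i\le\tau\sigma_i$ of $\mu_i$. $\square$

### 4.3 Proof of the Main Theorem

*Proof of Theorem 1.* The algorithm draws $2m$ samples. It runs in polynomial time, by Lemma 5 and because there are at most $m^2$ balls to test.

By Lemma 4, $X$ is good for $I/n$ with probability at least $1-\delta/2$. The matrix $A$ is fixed before $Y$ is drawn, so $Y$ is good for $A$ with probability at least $1-\delta/2$. Assume both events. Then (4) holds by Lemma 6, and Lemma 7 applies.

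Each diffuse ball lies in one of the disjoint sets $K_i$, so balls in different $K_i$ are not adjacent. For each $i$, some diffuse ball contains $S_i$. This ball must lie in $K_i$, and by Lemma 7(b) it is adjacent to every other diffuse ball in $K_i$. The graph therefore has exactly $k$ connected pieces, and the selected centers can be labeled so that $c_i\in K_i$.

For $x\in K_i$ and $j\ne i$, inequality (4) gives
$$\|x-c_j\|_A\ \ge\ \|\mu_i-\mu_j\|_A-\tau(\sigma_i+\sigma_j)\ >\ 2\tau\sigma_i\ \ge\ \|x-c_i\|_A .$$
Thus $K_i$ lies in the interior of the Voronoi cell $P_i$ of $c_i$. This cell is a polyhedron, because the norm comes from an inner product. Finally, by Corollary 3(a) and (2), a point from component $i$ falls outside $K_i$ with probability at most $2^{1-\tau/2}\le\eta$. $\square$
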